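# Sharp re-sample sizes for bootstrapping every statistic of a centered kernel density estimator on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the re-sample sizes $m\le n$ for which the bootstrap is valid for every statistic of a centered kernel density estimator $f_n$. A statistic is any nonrandom Borel function of the values of $f_n-Ef_n$ on a grid whose mesh is proportional to the bandwidth $h$. The grid fills a box in $\mathbb R^d$ near which the density is continuous and positive, and the kernel belongs to a class containing the Epanechnikov kernel. Efron's bootstrap is valid for all such statistics if and only if $nh^{3d/2}\to\infty$, although every centered Gaussian approximation fails when $nh^{2d}$ is bounded. Ordinary re-samples with $\limsup m/n<1$ are valid if and only if $mh^{2d}\to\infty$. Giving a negative sign to a suitable fraction of the re-sample weakens this condition to $mh^{3d/2}\to\infty$, and no bootstrap with data-independent weights can work with $m=o(h^{-3d/2})$. For smooth kernels and polynomially small bandwidths, the upper bound extends, up to a factor $n^\epsilon$, to bounded functionals of the whole curve with polynomially large Lipschitz constants.

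*Keywords:* Kernel, bootstrap, re-sample size, total variation, unconditional distribution.

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, and the estimator $f_n(t)=(nh^d)^{-1}\sum_{i=1}^nK((t-X_i)/h)$. Its maximal deviation approaches the limit law of Bickel and Rosenblatt (1973) very slowly, and the bootstrap does much better; see Hall (1991) and Chernozhukov et al. (2014). To reduce the cost for large $n$, Mojirsheibani (2021) proposed a *virtual* bootstrap, which keeps the bandwidth and draws only $m\ll n$ observations. For $d=1$, $h=n^{-\delta}$ with $\delta<1/3$, and under smoothness conditions, he proved that any $m=n^\nu$ with $\delta<\nu<1$ gives a polynomial rate for the unconditional law of the maximal deviation.

Bootstrap curves, once drawn, are also used for integrated errors, excursion sets, counts of crossings, and quantities with no limit theory at all. We therefore ask when they are valid for *every* statistic of the error curve. For the estimator evaluated on a grid of mesh proportional to $h$, and under Assumptions (A)–(C) below, we give a necessary and sufficient condition. With $N\asymp h^{-d}$ denoting the number of grid points, the $m$ out of $n$ bootstrap is valid for every statistic exactly when

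$$N^{3/2}/m\to0\qquad\text{and}\qquad N\big(m^{-1/2}-n^{-1/2}\big)\to0 .$$

So small re-samples need $m\gg N^2$, whereas Efron's (1979) bootstrap needs only $n\gg N^{3/2}$. In the range $N^{3/2}\ll n\ll N^2$ the normal approximation fails, Efron's bootstrap works for every statistic, and the choice $m=0.99\,n$ does not. We also show that attaching signs to the re-sampled points removes the second condition. The exponent $3/2$ in the first cannot be lowered by any choice of data-independent weights.

The closest earlier results are of two kinds. The first kind concerns normal approximation in dimension $N$. Portnoy (1986) identified $N^2/n\to0$ as the critical condition for a uniform normal approximation, and Bentkus (2003) gave general bounds for convex sets. For rectangles the dimension enters only logarithmically; see Chernozhukov et al. (2026) for the sharp bound.

The second kind compares the bootstrap with the normal approximation. For a real linear statistic the two are valid under the same conditions (Mammen (1992)). In growing dimension, gains are known for contrasts and $F$-tests (Mammen (1993)), Euclidean balls (Zhilova (2020)) and maxima (Deng and Zhang (2020), Koike (2024)). Bickel et al. (1997) discuss the loss caused by taking $m<n$. We know of no earlier result in which the bootstrap is valid for all Borel statistics beyond Portnoy's barrier.

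The proofs work with the unconditional law, as Mojirsheibani does, but for two replicates at once and in total variation. That two replicates control the conditional law is a classical idea; see Bücher and Kojadinovic (2019). We also use the splitting method (Nourdin and Poly (2015), Bally and Caramellino (2016)), a randomized Lindeberg replacement in the spirit of Deng and Zhang (2020), and moment matching with variables that have a normal component, as in Zhilova (2020). Choosing weights to match a third moment goes back to Liu (1988) and Mammen (1993).

## 2 Main results

### 2.1 The setup and the statements

Let $T\subset\mathbb R^d$ be a compact box with nonempty interior. Fix $\rho>0$, and put $t_j=\rho hj$, $J=\{j\in\mathbb Z^d:t_j\in T\}$ and $N=|J|\asymp h^{-d}$.

**Assumption (A).** The density $f$ is continuous and positive on an open set containing $T$. Also, $h\to0$ and $nh^d\to\infty$.

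**Assumption (B).** The kernel $K$ is Lipschitz, compactly supported, and continuously differentiable outside a closed null set. Moreover, $\int K=1$ and $\int K^3\ne0$.

**Assumption (C).** If a real array $(c_l)_{l\in\mathbb Z^d}$ makes $\sum_lc_lK(\rho l-u)$ constant in $u$, then $c_l$ does not depend on $l$.

Assumption (C) holds, for every $\rho$, when $K$ is continuous, equals a nonzero polynomial $P$ in the unit ball, and vanishes outside it. This includes the Epanechnikov, biweight and triweight kernels. Indeed, for $d\ge2$ each translate has a boundary point near which all other translates are polynomials, so its coefficient must vanish. For $d=1$ at most two translates share an endpoint. Cancellation there would require $cP(u)\equiv c'P(u-2)$, which forces $c=c'=0$ because $P$ is not constant. Assumptions (B) and (C) also hold, with $\rho=1$, for tensor products of cardinal B-splines of order at least two, whose translates are linearly independent and sum to one.

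Let $1\le m\le n$, and let $X_k^*=X_{I_k}$, where $I_1,\dots,I_m$ are independent and uniform on $\{1,\dots,n\}$. Fix nonrandom signs $\varepsilon_1,\dots,\varepsilon_m\in\{-1,1\}$ with average $\theta\in[0,1]$. Define

$$\Gamma_n(t)=\sqrt{nh^d}\,\big[f_n(t)-Ef_n(t)\big],\qquad 
\Gamma_{mn}(t)=\frac1{\sqrt{mh^d}}\sum_{k=1}^m\varepsilon_k\Big[K\Big(\frac{t-X_k^*}h\Big)-h^df_n(t)\Big].\tag{1}$$

When $\theta=1$, this is the usual process $\sqrt{mh^d}\,[f_{mn}-f_n]$, where $f_{mn}$ is the estimator computed from the re-sample.

Put $Y=(\Gamma_n(t_j))_{j\in J}$ and $Y^*=(\Gamma_{mn}(t_j))_{j\in J}$, and write $P^*,E^*$ for conditioning on the data. We call the bootstrap *universally valid* if

$$\mathcal E_n:=\sup_{\Psi}\ E\sup_x\Big|P^*\{\Psi(Y^*)\le x\}-P\{\Psi(Y)\le x\}\Big|\longrightarrow0,\tag{2}$$

where the supremum is over all Borel functions $\Psi:\mathbb R^N\to\mathbb R$. Thus $\Psi$ may depend on $n$ and $f$, but not on the data, and $\Psi(Y)$ need not have a limit law. Finally, let

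$$r(L)=L\,\Big|\frac\theta{\sqrt m}-\frac1{\sqrt n}\Big|+\frac{L^{3/2}}m+\sqrt{\frac Lm},\qquad r_n=r(h^{-d}),\tag{3}$$

and let $d_{TV}(U,V)$ be the total variation distance between the laws of $U$ and $V$.

**Theorem 1** *Suppose that assumptions (A), (B) and (C) hold.*

*(i) Let $Y^{**}$ be computed from a second, independent re-sample of the same data, and let $Y'$ be an independent copy of $Y$. There is a constant $C=C(f,K,T,\rho)$ such that, for all large $n$, all $m\le n$ and all $\theta$,*

$$d_{TV}\big((Y^*,Y^{**}),(Y,Y')\big)\le Cr_n\qquad\text{and}\qquad\mathcal E_n\le Cr_n^{1/3}.\tag{4}$$

*(ii) The bootstrap (1) is universally valid if and only if*

$$mh^{3d/2}\to\infty\qquad\text{and}\qquad h^{-d}\Big(\frac\theta{\sqrt m}-\frac1{\sqrt n}\Big)\to0.\tag{5}$$

*(iii) If $nh^{2d}$ is bounded, the Kolmogorov distance from the law of $\sum_jY_j^3$ to the set of laws symmetric about zero is bounded away from zero for large $n$. In particular, no centered Gaussian approximation of $Y$ and no bootstrap with symmetric multipliers is universally valid.*

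The exponent $3/2$ is not special to (1). By a *weighted bootstrap of size $m$* we mean a process $h^{-d/2}\sum_ia_iK((t-X_i)/h)$ whose weights are independent of the data, satisfy $\sum_ia_i=0$, and have at least $n-m$ equal entries. The last requirement says that a replicate can be computed from $f_n$ and $m$ observations, and it is void for $m=n$. This class contains (1), subsampling, and the wild and Bayesian bootstraps.

**Theorem 2** *Suppose that assumptions (A) and (B) hold. If $mh^{3d/2}\to0$, then no weighted bootstrap of size $m$ is universally valid.*

The next result dispenses with the grid and covers the Gaussian kernel.

**Theorem 3** *Suppose that assumption (A) holds, that $h\le n^{-\gamma}$ for some $\gamma>0$, and that $K$ is a Schwartz function. For all $A,\epsilon>0$ there is a constant $C$ such that, for large $n$,*

$$E\big[E^*\Phi(\Gamma_{mn})-E\Phi(\Gamma_n)\big]^2\le Cn^\epsilon r_n$$

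*for every $\Phi:C(T)\to[-1,1]$ whose Lipschitz constant for the supremum norm is at most $n^A$.*

If a little noise is added, the same bound holds for general sample means. Throughout, $G$ denotes a standard normal vector of the appropriate dimension, independent of everything else.

**Theorem 4** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^p$ with $|\xi_i|^2\le L$, where $L\ge1$, and $\operatorname{Cov}(\xi_i)\preceq\mathrm{Id}$. Put $S_n=n^{-1/2}\sum_i\xi_i$ and $S^*=m^{-1/2}\sum_k\varepsilon_k(\xi_{I_k}-\bar\xi)$. For $0<\eta\le1$ and every Borel set $B$,*

$$E\big[P^*\{S^*+\eta G\in B\}-P\{S_n+\eta G\in B\}\big]^2\le C\eta^{-6}r(L),$$

*where $C$ is an absolute constant.*

### 2.2 Preliminary results

Below, $c$ and $C$ are positive constants that do not depend on $m,n,\theta$, and $\|\cdot\|$ is the Hilbert–Schmidt norm of a tensor. We use the Efron–Stein, Rosenthal and bounded differences inequalities; see Boucheron et al. (2013).

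Let $\xi_1,\xi_2,\dots$ be as in Theorem 4. For a finite family $\alpha=(\alpha_i)$ of vectors in $\mathbb R^2$, put

$$S(\alpha)=\sum_i\alpha_i\otimes\xi_i\in\mathbb R^{2p},\qquad P_k(\alpha)=\sum_i\alpha_i^{\otimes k}.$$

For two such families, put $s_k=\sum_i|\alpha_i|^k+\sum_i|\tau_i|^k$ and

$$D(\alpha,\tau)=L^{1/2}\|P_2(\alpha)-P_2(\tau)\|+L\|P_3(\alpha)-P_3(\tau)\|+L^{3/2}s_4+L^2s_5+L^3s_6 .$$

**Lemma 1** *For nonrandom $\alpha,\tau$ and $0<\eta\le1$,*
$$d_{TV}\big(S(\alpha)+\eta G,\ S(\tau)+\eta G\big)\le C\eta^{-6}D(\alpha,\tau).$$

*Proof.* Let $\phi$ be Borel with $|\phi|\le1$, and let $g(y)=E\phi(y+\eta G)$. For a multi-index $\beta$ of length $k$ one has $\partial^\beta g(y)=\eta^{-k}E[\phi(y+\eta G)\mathrm{He}_\beta(G)]$, where $\mathrm{He}_\beta$ is the Hermite polynomial. Bessel's inequality gives

$$\|\nabla^kg(y)\|^2=\sum_{|\beta|=k}\frac{k!}{\beta!}\big(\partial^\beta g(y)\big)^2\le k!\,\eta^{-2k}.\tag{6}$$

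The tensors $\mu_k=E\xi_1^{\otimes k}$, $k\ge2$, satisfy

$$\|\mu_k\|^2=E\langle\xi_1,\xi_2\rangle^k\le L^{k-2}E\langle\xi_1,\xi_2\rangle^2\le L^{k-1}.\tag{7}$$

Pad the families with zeros so that they have the same index set, and let $w_i=\max(|\alpha_i|,|\tau_i|)$. Form a sum $S_t$ by giving $\xi_i$ the weight $\alpha_i$ with probability $t$ and $\tau_i$ otherwise, independently over $i$. Let $S_t^{(i)}$ omit the $i$th term. By Taylor's formula and $E\xi_i=0$,

$$\begin{aligned}\frac d{dt}Eg(S_t)&=\sum_iE\big[g(S_t^{(i)}+\alpha_i\otimes\xi_i)-g(S_t^{(i)}+\tau_i\otimes\xi_i)\big]\\&=\sum_i\sum_{k=2}^5\frac1{k!}\Big\langle E\nabla^kg(S_t^{(i)}),\,(\alpha_i^{\otimes k}-\tau_i^{\otimes k})\otimes\mu_k\Big\rangle+O(\eta^{-6}L^3s_6).\end{aligned}$$

By (6) and (7), the terms with $k=4,5$ contribute $O(\eta^{-6}(L^{3/2}s_4+L^2s_5))$. Since the omitted summand is centered, for $k=2,3$ we have

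$$\|E\nabla^kg(S_t^{(i)})-E\nabla^kg(S_t)\|\le C\eta^{-6}Lw_i^2 .$$

Replacing $S_t^{(i)}$ by $S_t$ in those terms therefore also costs $O(\eta^{-6}(L^{3/2}s_4+L^2s_5))$. Their sum over $i$ then becomes

$$\sum_{k=2}^3\frac1{k!}\big\langle E\nabla^kg(S_t),(P_k(\alpha)-P_k(\tau))\otimes\mu_k\big\rangle.$$

Apply (6) and (7) once more and integrate over $t\in[0,1]$. □

The weights of the bootstrap (1) are

$$a_i=m^{-1/2}\sum_{k=1}^m\varepsilon_k\big(\mathbf 1\{I_k=i\}-1/n\big).\tag{8}$$

They sum to zero. Let $a_i'$ be the weights of a second re-sample, and from now on let $\alpha_i=(a_i,a_i')$. For $\mathcal I\subset\{1,\dots,n\}$, let $\alpha^{\mathcal I}=(\alpha_i)_{i\in\mathcal I}$, and let $\tau^{\mathcal I}$ consist of $|\mathcal I|$ copies of each of $(n^{-1/2},0)$ and $(0,n^{-1/2})$. The superscript is dropped when $\mathcal I=\{1,\dots,n\}$. For any real weights, write $p_k=\sum_ia_i^k$.

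**Lemma 2** *The weights (8) have the following properties.*

*(a) For each fixed $k\ge2$, $E\sum_i|\alpha_i|^k\le Cm^{1-k/2}$, and each entry of $P_k(\alpha^{\mathcal I})$ has variance at most $Cm^{1-k}$.*

*(b) Each moment of $p_2$ is bounded, and $\operatorname{Var}(p_2^2)\le C/m$.*

*(c) If $r(L)\le1$, then $ED(\alpha^{\mathcal I},\tau^{\mathcal I})\le Cr(L)$.*

*Proof.* (a) Since $m\le n$, Rosenthal's inequality gives $E|a_i|^k\le Cm^{-k/2}(m/n)$. Redrawing one of the $2m$ indices changes an entry of $P_k$ by at most $Cm^{-k/2}(1+\nu+\nu')^k$, where $\nu$ and $\nu'$ count the other draws equal to its old and its new value. Both counts are binomial with mean at most 2. Thus the change is $O(m^{-k/2})$ in every $L^q$, and the Efron–Stein inequality gives the variance bound.

(b) We have $p_2\le m^{-1}\sum_k\#\{l:I_l=I_k\}$, so Minkowski's inequality bounds its moments. By the Cauchy–Schwarz inequality, redrawing one index changes $p_2^2$ by $O(1/m)$ in $L^2$. Apply the Efron–Stein inequality again.

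(c) Direct calculation gives

$$Ea_i=0,\qquad Ea_i^2=\frac1n\Big(1-\frac1n\Big),\qquad Ea_i^3=\frac\theta{n\sqrt m}\Big(1-\frac1n\Big)\Big(1-\frac2n\Big).\tag{9}$$

The mixed moments of $(a_i,a_i')$ of orders two and three vanish by independence. Together with (a), this yields

$$ED\le C\Big[\sqrt{\frac Lm}+L\Big|\frac\theta{\sqrt m}-\frac1{\sqrt n}\Big|+\frac Lm+\frac{L^{3/2}}m+\frac{L^2}{m^{3/2}}+\frac{L^3}{m^2}\Big]\le Cr(L).\qquad\square$$

The next lemma shows that a kernel estimator supplies the noise required by Lemma 1 by itself, even when its law is far from normal. Let $v(x)=(K((t_j-x)/h))_{j\in J}$.

**Lemma 3** *Under (A), (B) and (C), for small $h$ and every $k\ge1$ there is a random vector $R$, independent of $G$, such that*

$$d_{TV}\Big(\sum_{i=1}^kv(X_i),\ R+c\sqrt{k/N}\,G\Big)\le CN^3/k^2 .$$

*Proof.* We may assume that $k/N^{3/2}$ exceeds a large constant. Let $e_l$ be the unit array at $l\in\mathbb Z^d$, and put $l^-=l-(1,0,\dots,0)$.

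*Step 1: a block of fixed size.* Let $V(u)=(K(\rho l-u))_{l\in\mathbb Z^d}$, a finitely supported array. By (C), a linear functional that annihilates all differences $V(u)-V(u')$ is a multiple of the sum of the entries. Hence the span of these differences contains every finitely supported array with sum zero.

Since $\int K=1$, there is a point $u_0$ with $\kappa:=\sum_lV_l(u_0)\neq0$. Choose a cube $Q\ni u_0$ so large that the finite-dimensional space

$$\mathcal V=\operatorname{span}\{V(u)-V(u'):u,u'\in Q\}$$

contains $e_0-e_{0^-}$ and $V(u_0)-\kappa e_0$. Then $V(u)-\kappa e_0\in\mathcal V$ for all $u\in Q$. Let $\Sigma_q$ be the sum of $q$ independent copies of $V(u)-\kappa e_0$, with $u$ uniform on $Q$.

A Lipschitz function on $Q$ whose gradient vanishes almost everywhere is constant. So $\mathcal V$ is spanned by the partial derivatives of $V$ at interior points of $Q$ near which $V$ is $C^1$. Consequently, for some $q_0$, the map $(u_1,\dots,u_{q_0})\mapsto\sum_i(V(u_i)-\kappa e_0)$ is a submersion into $\mathcal V$ at some point. The law of $\Sigma_{q_0}$ therefore dominates a positive multiple of Lebesgue measure on a ball of $\mathcal V$, with center $z$ and radius $\delta_1$, say.

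For $i\ge2$, the law of $\Sigma_{iq_0}$ then dominates a continuous density that is positive on the open ball with center $iz$ and radius $i\delta_1$. Choose $i$ with $i\delta_1>1+\sup_Q|V-\kappa e_0|$, and put $q=iq_0$. The laws of both $\Sigma_q$ and $\Sigma_{q+1}$ dominate a positive multiple of Lebesgue measure on the unit ball about $iz$. That ball contains a cylinder with axis parallel to $e_0-e_{0^-}$.

Now consider $q+1$ independent arrays, each equal to $0$ with probability $1/2$, and otherwise to $V(u)$ with $u$ uniform on $Q$. Keep only the cases in which $q$ or $q+1$ of them are of the second type. We find that the law of their sum dominates a positive multiple of the law of

$$R_0+\kappa\zeta e_0+\delta_0U(e_0-e_{0^-}).\tag{10}$$

Here $\delta_0>0$ is fixed, $\zeta$ is Bernoulli$(1/2)$, $U$ is uniform on $[-1,1]$, and $R_0,\zeta,U$ are independent.

*Step 2: many blocks at each grid point.* Fix a ball $B_0$ at positive distance from $T$ on which $f$ is bounded below. For small $h$ we have $v=0$ on $B_0$. The cubes $t_j+hQ$ have bounded overlap, so the law of $X_1$ dominates

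$$\frac cN\sum_{j\in J}\Big[\tfrac12\mathrm{Unif}(t_j+hQ)+\tfrac12\mathrm{Unif}(B_0)\Big].$$

Realize this law as a mixture, giving an observation the label $j$ when it comes from the $j$th component. Divide the observations with label $j$ into blocks of size $q+1$. By Step 1, each block is independently *successful* with a fixed positive probability. The sum of $v(X_i)$ over a successful block has the form (10), shifted by $j$ and restricted to $J$.

Let $\ell$ be a multiple of 12 that is comparable to a small constant times $k/N$. By binomial tail bounds, every $j$ has at least $\ell$ successful blocks, except on an event of probability at most $CNe^{-ck/N}\le CN^3/k^2$. Conditionally on the complement of that event, $\sum_iv(X_i)$ has the law of

$$R_1+\sum_{j\in J}\big[\kappa W_je_j+\delta_0Z_j(e_j-e_{j^-})\big].\tag{11}$$

Here $W_j$ is a sum of $\ell$ copies of $\zeta$, $Z_j$ is a sum of $\ell$ copies of $U$, all these variables and $R_1$ are independent, and $e_{j^-}$ means $0$ if $j^-\notin J$.

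*Step 3: from lattice noise to normal noise.* A sum of four copies of $\zeta$ has the same first five moments as $2+(\sigma+g)/\sqrt2$, where $\sigma$ is a fair sign and $g$ is an independent standard normal variable. Indeed, both are symmetric about 2, with variance 1 and fourth central moment $5/2$.

We treat the indices $j$ in order of increasing first coordinate. For each $j$, we replace the $\ell/4$ groups of four summands of $W_j$, one at a time, by independent variables of this second kind. This creates a term $g_je_j$ with $g_j\sim N(0,\kappa^2\ell/8)$.

While $j$ is being treated, the sum contains the independent term $\delta_0Z_j(e_j-e_{j^-})$ and, if $j^-\in J$, the independent term $g_{j^-}e_{j^-}$. A shift of the sum by $se_j$ is the same as a shift of $\delta_0Z_j$ by $s$, together with a shift of $g_{j^-}$ by $s$ when the latter is present.

For $i\le6$, the $i$th derivatives of the densities of these two variables have $L^1$ norm $O(\ell^{-i/2})$. To see this for $Z_j$, write its density as a convolution of six densities, each that of a sum of $\ell/6$ uniform variables. Each factor is unimodal with maximum $O(\ell^{-1/2})$, so its derivative has $L^1$ norm $O(\ell^{-1/2})$.

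It follows that, for Borel $|\phi|\le1$, the expectation of $\phi$ at the shifted sum has sixth derivative $O(\ell^{-3})$ in $s$. By Taylor's formula, each replacement costs $O(\ell^{-3})$ in total variation. There are $N\ell/4$ replacements, so the total cost is $O(N/\ell^2)=O(N^3/k^2)$. The final sum contains the independent term $\sum_jg_je_j$, which proves the lemma. □

For the rest of this section, except in the proof of Theorem 4, let $\xi_i=h^{-d/2}(v(X_i)-Ev(X_i))$. The vector $v(x)$ has a bounded number of nonzero entries. Each entry of $v(X_1)$ is bounded, and is nonzero with probability $O(h^d)$. Hence

$$|\xi_1|^2\le CN,\qquad\operatorname{Cov}(\xi_1)\preceq C\,\mathrm{Id},\qquad E|\xi_{1j}|^q\le C_qN^{q/2-1}\quad(q\ge2).\tag{12}$$

The lower bounds use the statistics $H_k(y)=\sum_{j\in J}y_j^k$.

**Lemma 4** *Assume (A) and (B), and let $S=\sum_ia_i\xi_i$ with nonrandom real weights. For large $n$,*

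$$EH_2(S)=c_2Np_2,\qquad EH_3(S)=c_3N^{3/2}p_3,\qquad EH_4(S)=c_4N^2p_4+c_5Np_2^2,$$

*where $c_2,|c_3|,c_4,c_5$ do not depend on the weights and lie between two positive constants. Moreover,*

$$\operatorname{Var}H_k(S)\le C\big(Np_2^k+N^kp_{2k}\big),\qquad k=2,3,4.$$

*Proof.* For $k=2,3,4$, the $k$th cumulant of $\xi_{1j}$ is $h^{d(1-k/2)}(f(t_j)\int K^k+o(1))$, uniformly in $j$. This gives the means.

The vector $S^{(i)}=S-a_ih^{-d/2}v(X_i)$ is independent of $X_i$. It differs from $S$ in a bounded number of coordinates, determined by $X_i$, and in each by at most $C|a_i|\sqrt N$. By (12) and Rosenthal's inequality,

$$E|S^{(i)}_j|^{2k-2}\le C\big(p_2^{k-1}+N^{k-2}p_{2k-2}\big).$$

The Efron–Stein inequality therefore gives

$$\operatorname{Var}H_k(S)\le\sum_iE\big[H_k(S)-H_k(S^{(i)})\big]^2\le C\big(Np_2^k+N^{k-1}p_2\,p_{2k-2}+N^kp_{2k}\big).$$

By Hölder's inequality, the middle term is at most $(Np_2^k)^{1/(k-1)}(N^kp_{2k})^{(k-2)/(k-1)}$, and hence at most the sum of the other two. □

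**Lemma 5** *If $U$ and $V$ have variances at most $C$ and $|EU-EV|\ge\delta>0$, then their Kolmogorov distance is at least a positive constant depending only on $C$ and $\delta$.*

*Proof.* We may assume $EU=0$ and $EV\ge\delta$. Let $\chi(x)=\max(-b,\min(x,b))$. Since $\chi$ is nondecreasing and $|\chi(x)-x|\le x^2/b$,

$$E\chi(V)-E\chi(U)\ge E\chi(V-EV+\delta)-E\chi(U)\ge\delta-(2C+\delta^2)/b .$$

This is at least $\delta/2$ for large $b$, while the left side is at most $2b$ times the Kolmogorov distance. □

### 2.3 Proofs of the theorems

PROOF OF THEOREM 1

*Proof of part (i).* This part does not use $nh^d\to\infty$. We may assume that $r_n$ is smaller than a suitable constant, so that $m$ is large. By (12), after division of the $\xi_i$ by a constant, Lemmas 1 and 2 apply with $L\asymp N$. Because the weights sum to zero, $(Y^*,Y^{**})=S(\alpha)$, where $\alpha$ is independent of the data. Also, $S(\tau)$ has the law of $(Y,Y')$.

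Call a family of weights *rich* if, for some $M\ge m$ and some $2\times2$ matrix $\mathsf A$ with singular values at least $1/2$, it contains each column of $M^{-1/2}\mathsf A$ at least $c_0M$ times. Here $c_0$ is a small absolute constant. Apply Lemma 3 to the two corresponding groups of observations. This produces an independent normal component with covariance at least $c\,\mathsf A\mathsf A^\top\otimes\mathrm{Id}$. Thus there is a constant $\eta\in(0,1]$ such that every rich family $\beta$ satisfies

$$d_{TV}\big(S(\beta),R+\eta G\big)\le CN^3/m^2\tag{13}$$

for some $R$ independent of $G$.

Split $\{1,\dots,n\}$ into sets $\mathcal I_1,\mathcal I_2$ whose sizes differ by at most one, and abbreviate $\alpha^s=\alpha^{\mathcal I_s}$ and $\tau^s=\tau^{\mathcal I_s}$. The family $\tau^1$ is rich, with $M=n$ and $\mathsf A=\mathrm{Id}$.

We claim that $\alpha^2$ is rich with probability at least $1-2e^{-cm}$. Put $w=\theta m/n$. Let $k=1$ if $w\le1/4$, and $k=3$ otherwise. The matrix

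$$\mathsf A=\begin{pmatrix}k-w&-w\\-w&k-w\end{pmatrix}$$

has eigenvalues $k$ and $k-2w\ge1/2$. The vector $\sqrt m\,\alpha_i$ equals its first column if $i$ occurs exactly $k$ times among the positively signed draws of the first re-sample and in no other draw of either re-sample. At least $m/2$ signs are positive, so this has probability at least $c(m/n)^k\ge c'm/n$. The expected number of such $i\in\mathcal I_2$ is therefore at least $cm$, and one draw changes this number by at most 2. The second column is symmetric, and the bounded differences inequality proves the claim.

Condition on weights for which $\alpha^2$ is rich, and take the four sums below to be independent. By (13) for $\alpha^2$ and Lemma 1,

$$d_{TV}\big(S(\alpha^1)+S(\alpha^2),\,S(\tau^1)+S(\alpha^2)\big)\le CD(\alpha^1,\tau^1)+CN^3/m^2 .$$

By (13) for $\tau^1$ and Lemma 1,

$$d_{TV}\big(S(\tau^1)+S(\alpha^2),\,S(\tau^1)+S(\tau^2)\big)\le CD(\alpha^2,\tau^2)+CN^3/m^2 .$$

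Average over the weights and use Lemma 2(c). Since $N^3/m^2+e^{-cm}\le Cr_n$, this proves the first bound in (4).

Next, let $|\phi|\le1$ and $\bar\phi=\phi-E\phi(Y)$. The two replicates are conditionally independent, and $E[\bar\phi(Y)\bar\phi(Y')]=0$. Therefore

$$E\big[E^*\phi(Y^*)-E\phi(Y)\big]^2=E\big[\bar\phi(Y^*)\bar\phi(Y^{**})\big]\le Cr_n.\tag{14}$$

Given $\Psi$ and an integer $q\geq2$, let $x_1,\dots,x_{q-1}$ be the quantiles of $\Psi(Y)$ of orders $i/q$. Apply (14) to the indicators of $\{\Psi\le x_i\}$ and $\{\Psi<x_i\}$. By monotonicity, the expectation in (2) is at most $1/q+(2qCr_n)^{1/2}$. Taking $q\asymp r_n^{-1/3}$ gives the second bound in (4).

*Proof of part (ii).* Condition (5) implies $r_n\to0$, so it is sufficient. Suppose that it fails. By Jensen's inequality, it is enough to find, along a subsequence, a statistic whose unconditional bootstrap law stays away from its true law.

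First suppose that $m<N$ along a subsequence, and take any grid point $t_j$. Let $\pi_n$ be the fraction of the data in the support of $K((t_j-\cdot)/h)$. The probability that no re-sampled point lies in this support is

$$E(1-\pi_n)^m\ge(1-Ch^d)^m\ge c.$$

On that event, $Y_j^*=-\theta\sqrt{mh^d}f_n(t_j)$. The last variable has variance $O(m/n)=o(1)$. So $Y_j^*$ falls in a nonrandom interval of vanishing length with probability bounded below. But $Y_j$ is asymptotically normal with variance bounded below, and so the bootstrap fails for $\Psi(y)=y_j$.

Otherwise, $m\ge N$ for all large $n$. Conditioning on the weights and using Lemmas 2 and 4, we obtain

$$\operatorname{Var}H_k(Y^*)\le C\big(N+N^km^{1-k}+N^2/m\big)\le CN,\qquad\operatorname{Var}H_k(Y)\le CN\tag{15}$$

for $k=3,4$. By (9),

$$\frac{EH_3(Y^*)-EH_3(Y)}{\sqrt N}=c_3N\Big(\frac\theta{\sqrt m}-\frac1{\sqrt n}\Big)+o(1).\tag{16}$$

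From (8) and Lemma 2(a), $Ep_4=(1/m+3/n)(1+o(1))$ and $Ep_2^2=1+O(1/m)$. Hence, for large $n$,

$$\frac{EH_4(Y^*)-EH_4(Y)}{\sqrt N}=c_4N^{3/2}\Big(Ep_4-\frac1n\Big)+O\Big(\frac{\sqrt N}m\Big)\ge c\,\frac{N^{3/2}}m.\tag{17}$$

Since (5) fails, one of (16) and (17) stays away from zero along a subsequence. Lemma 5 and (15) show that the bootstrap fails for $H_3$ or for $H_4$.

*Proof of part (iii).* By Lemma 4, $U=H_3(Y)/\sqrt N$ has bounded variance and $|EU|\ge cN/\sqrt n\ge c'$. By Lemma 5, the laws of $U$ and $-U$ are at Kolmogorov distance at least some $c''>0$. Every law symmetric about zero is then at distance at least $c''/2$ from the law of $U$. □

PROOF OF THEOREM 2

Let $\omega=\min\{N^{1/8},(N^{3/2}/m)^{1/2}\}$, which tends to infinity, and put

$$B=\Big\{y:\ \max_j|y_j|\le N^{1/8},\quad|H_k(y)-EH_k(Y)|\le\omega\sqrt N\ \text{ for }k=2,3,4\Big\}.$$

The tenth moments of the $Y_j$ are bounded, by (12) and Rosenthal's inequality. Together with Lemma 4, this gives $P\{Y\in B\}\to1$.

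Suppose that some weighted bootstrap of size $m$ is universally valid. Then there are nonrandom realizations of its weights for which $S=\sum_ia_i\xi_i$ satisfies $P\{S\in B\}\to1$. We derive a contradiction.

The weights satisfy

$$p_4\ge p_2^2/(4m).\tag{18}$$

For $m>n/2$ this is the Cauchy–Schwarz inequality. For $m\le n/2$, the relation $\sum_ia_i=0$ shows that the $n-m$ equal weights contribute no more to $p_2$ than the other $m$, and the Cauchy–Schwarz inequality applies to the latter.

Replace one $X_i$ by an independent copy $X_i'$. Both versions of $S$ lie in $B$ with probability tending to one. On the other hand, $\max_j|v_j(X_i)-v_j(X_i')|\ge c$ with probability at least $c$. Hence $N\max_ia_i^2\le CN^{1/4}$.

Put $u=N^2p_4$. Then $u\le CN^{5/4}p_2$, and $N^kp_{2k}\le CN^{(k-2)/4}u$ for $k=2,3,4$. Chebyshev's inequality and Lemma 4 give

$$|EH_k(S)-EH_k(Y)|\le\omega\sqrt N+C\big(\sqrt N\,p_2^{k/2}+N^{(k-2)/8}\sqrt u\big).\tag{19}$$

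Taking $k=2$ shows that $p_2\to1$, and then that $N|p_2-1|\le C(\omega\sqrt N+\sqrt u)$. By (18), $\omega\sqrt N=o(u)$. Thus $N|p_2^2-1|=o(u)$.

Taking $k=4$ now gives $|u-N^2/n|=o(u)$, that is, $np_4\to1$. Taking $k=3$ and dividing by $N^{3/2}n^{-1/2}\sim\sqrt{Nu}$ gives

$$|\sqrt n\,p_3-1|\le C\big(\omega/\sqrt u+N^{-3/8}\big)\to0.$$

However, $\sum_ia_i=0$ implies

$$np_3^2=n\Big[\sum_ia_i\Big(a_i^2-\frac{p_2}n\Big)\Big]^2\le p_2\,(np_4-p_2^2).$$

The left side tends to 1 and the right side to 0, a contradiction. □

PROOF OF THEOREM 3

Choose a box $T'$ that contains $T$ in its interior and lies in the open set of assumption (A). Put $\epsilon'=2\epsilon/(3d)$ and $b=hn^{-\epsilon'}$. Let $\widetilde K$ be the tensor product cardinal B-spline of order $s\ge2$.

We use the standard quasi-interpolant (cf. de Boor and Fix (1973)). There is a finitely supported array $(q_l)$ such that, for smooth $g$ and $c_j(g)=\sum_lq_l\,g(b(j+l))$,

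$$\sup_x\Big|g(x)-\sum_{j\in\mathbb Z^d}c_j(g)\widetilde K(j-x/b)\Big|\le Cb^s\max_{|\beta|=s}\sup_x|\partial^\beta g(x)|.$$

For $g_t(x)=K((t-x)/h)$, the right side is $O(n^{-\epsilon's})$. If $t\in T$, dropping the terms with $bj\notin T'$ adds an error smaller than any power of $n$, because $K$ is a Schwartz function and $h\le n^{-\gamma}$.

Let $\widetilde Y,\widetilde Y^*$ be the vectors of Section 2.1 for the kernel $\widetilde K$, the bandwidth $b$, the box $T'$ and $\rho=1$. Define a nonrandom linear map into $C(T)$ by

$$(\Lambda y)(t)=(b/h)^{d/2}\sum_{bj\in T'}c_j(g_t)\,y_j .$$

Since $h^{-d}\le n$ for large $n$, we have, for every sample and re-sample,

$$\sup_T|\Gamma_n-\Lambda\widetilde Y|+\sup_T|\Gamma_{mn}-\Lambda\widetilde Y^*|\le Cn^{1-\epsilon's}.$$

Take $s\ge(A+2)/\epsilon'$. Replacing the two curves by $\Lambda\widetilde Y$ and $\Lambda\widetilde Y^*$ then changes $\Phi$ by $O(1/n)=O(r_n)$. Finally, apply (14) to $\phi=\Phi\circ\Lambda$, and note that $r(b^{-d})\le n^\epsilon r_n$. □

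PROOF OF THEOREM 4

We may assume $r(L)\le1$. Apply Lemma 1 conditionally on the weights, and then Lemma 2(c). Two replicates of $S^*+\eta G$, with independent noises, are jointly within $C\eta^{-6}r(L)$ in total variation of two independent copies of $S_n+\eta G$. The identity in (14) completes the proof. □

## 3 The choice of m

The second condition in (5) matches the skewness of the re-sample with that of the sample. It can be met by giving a negative sign to

$$m_-=\Big\lfloor\frac m2\Big(1-\sqrt{\frac mn}\Big)\Big\rfloor\tag{20}$$

of the $m$ draws. Then $|\theta-\sqrt{m/n}|\le2/m$, so the second condition follows from the first. For $m=n$ this is Efron's bootstrap. For $m\ll n$ it is nearly the difference of two re-samples of size $m/2$. Once $f_n$ is known, a replicate on the grid costs $O(m+N)$ operations.

Under assumptions (A), (B) and (C), Theorem 1 gives the following criteria.

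| Method | Universally valid if and only if | For $h\asymp n^{-1/(d+4)}$ |
|---|---|---|
| Efron's bootstrap | $nh^{3d/2}\to\infty$ | $d\le7$ |
| Ordinary re-sample, $\limsup m/n<1$ | $mh^{2d}\to\infty$ | $d\le3$ and $m\gg n^{2d/(d+4)}$ |
| Signed re-sample (20) | $mh^{3d/2}\to\infty$ | $d\le7$ and $m\gg n^{3d/(2d+8)}$ |

At the bandwidth in the last column, centered Gaussian approximations fail for $d\ge4$. For $4\le d\le7$ an ordinary re-sample must satisfy $1-m/n=o(\sqrt n\,h^d)$, so it offers no saving, while a signed re-sample can be smaller than $n$ by a power of $n$. For $d\ge9$, Theorem 2 excludes every weighted bootstrap.

Finally, take $d=1$, $h=n^{-\delta}$ and $m\asymp n^\nu$ with $\nu<1$, as in Mojirsheibani (2021). There, $\nu>\delta$ suffices for the maximal deviation. Validity for every statistic holds exactly when $\nu>2\delta$ for ordinary re-samples, and exactly when $\nu>3\delta/2$ for signed ones. In particular, the choice $m\asymp\sqrt n$ mentioned in that paper is universally valid for $\delta<1/4$, and with the signs (20) it is universally valid on the whole range $\delta<1/3$.

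**Concluding Remarks.** For the gridded estimator, only two things obstruct the bootstrap: a mismatch of third cumulants, which signs can remove, and an excess of fourth cumulants, which data-independent weights cannot. Our results concern the centered estimator. They do not treat its bias, or studentization by a quantity computed from the same data. The exponent $1/3$ in (4) is not claimed to be optimal. It remains open whether data-dependent weights can be universally valid under assumption (A) when $nh^{3d/2}$ is bounded.
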